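\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1:}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Per}{Per}

\begin{document}

\title{Critical mass of liposomes among weakly curved Ohta--Kawasaki bilayers:\\ a genus inequality and a sharp scaling law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Ohta--Kawasaki model for amphiphiles, Du, Scott and Xu found that the Gaussian modulus of a bilayer becomes positive when the head-to-tail ratio $\zeta$ falls below $\zeta_0=2(\sqrt2-1)$. We determine how large a weakly curved bilayer must be to profit from this. For $\zeta$ slightly below $\zeta_0$ and masses above $C(\zeta_0-\zeta)^{-5/2}$, we construct closed bilayers of large genus with less energy per unit mass than the flat bilayer. For masses below $c(\zeta_0-\zeta)^{-5/2}$, we prove that every weakly curved bilayer of nearly optimal thickness has at least almost the excess energy of a large liposome. The exponent comes from the inequality $|\chi(\Sigma)|^3\le C(\int H^2)^3|\Sigma|\int K^2$, which we prove for all closed oriented surfaces immersed in $\R^3$ and show to be sharp.
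\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Lipid bilayers can close up into spherical vesicles, and they can also fold into sponges that resemble triply periodic minimal surfaces (TPMS). A positive Gaussian modulus favors the sponge, because it rewards each handle. However, no closed surface in $\R^3$ is minimal, so a finite sponge must also pay bending energy. We ask how much material is needed before the handles cover this cost.

We work with the model studied by Du, Scott and Xu \cite{DSX}. The tails and heads occupy disjoint sets $U,V\subset\R^3$ with $|U|=m$ and $|V|=\zeta m$, and the energy is
\[
E(U,V)=\Per U+\gamma N(U,V),\qquad N(U,V)=\frac12\int_{\R^3}|\nabla\phi|^2,\qquad -\Delta\phi=\mathbf 1_U-\frac{\mathbf 1_V}{\zeta}.
\]
By scaling we may fix $\gamma=3/(1+\zeta)$. The optimal flat bilayer then has a $U$ layer of thickness $2$ and energy $3/2$ per unit mass. We define the excess energy $X$ and the parameter $\delta$ by
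\[
X(U,V)=E(U,V)-\frac32m,\qquad \delta=\frac{4-4\zeta-\zeta^2}{5}=\frac{(\zeta_0-\zeta)(\zeta+\zeta_0+4)}5 .
\]

All closed surfaces below are smooth and oriented, and may be disconnected. We write $\nu$ for the normal, $A=d\nu$, $K=\det A$ and $H=\tr A$, which is twice the $H$ of \cite{DSX}. We set
\[
\W(\Sigma)=\int_\Sigma H^2,\qquad \K(\Sigma)=\int_\Sigma K^2 .
\]
Recall that $\W\ge16\pi$ and $|\Sigma|\K\ge(\int|K|)^2\ge16\pi^2$. The constants $c,C>0$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute unless they carry a subscript.

\subsection{Results in the existing literature}

\subsubsection*{The amphiphile model}

By \cite[Corollary 2.2]{DSX}, the optimal liposome satisfies
\begin{equation}\label{lipo}
X\to\frac{4\pi}{15}(\zeta^2+4\zeta+16)=\frac{16\pi}3\Big(1-\frac\delta4\Big)\qquad\text{as }m\to\infty .
\end{equation}
Assuming a Helfrich limit, \cite[Proposition 3.10]{DSX} identifies $\delta$ as the Gaussian modulus. This leads to the conjecture, supported there by simulations of a periodic gyroid, that large minimizers are liposomes for $\zeta$ slightly above $\zeta_0$ and resemble a TPMS for $\zeta<\zeta_0$. The mass at which the liposome should give way is not estimated.

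For the binary Ohta--Kawasaki energy, Reggiani \cite{R1,R2} has since proved that lamellae are optimal at equal volume fractions, and in a non-explicit neighborhood of them. Those results concern tori and cubes without solvent.

\subsubsection*{Curvature energies}

The Willmore energy alone does not control the genus, since every genus occurs with $\W<32\pi$ (see \cite{KLS}). Accordingly, the Helfrich energy with a positive Gaussian modulus is unbounded below at every area \cite{Woj}. Theories of cubic phases contain a further term in $K^2$, which selects the lattice constant of an infinite TPMS \cite{HR,SG}. We are not aware of an earlier sharp estimate of the critical size of a closed surface in such a model.

\subsection{Our contributions}

\begin{definition}\label{def}
Let $S$ be a closed embedded surface with normal $n_S$ and $|A_S|\le\eta$, whose normal segments $\{y+zn_S(y):|z|\le4\}$ are pairwise disjoint. Let $\tau\in C^\infty(S)$ satisfy $|\tau-1|+|\nabla\tau|+|\nabla^2\tau|\le\eta$. We call $(U,V)$ an \emph{$\eta$-bilayer} if $U=\bigcup_{y\in S}B(y,\tau(y))$ and $V$ is any measurable set disjoint from $U$ with $|V|=\zeta|U|$.
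\end{definition}

The topology is arbitrary, the thickness may vary, and different parts of the bilayer may come within a bounded distance of each other. Large optimal liposomes belong to this class.

\begin{theorem}\label{main}
Let $1/2\le\zeta<\zeta_0$.
\begin{enumerate}
\item[(1)] For each $\eps\in(0,1/2]$ there are $\eta_\eps,c_\eps>0$, depending only on $\eps$, such that every $\eta_\eps$-bilayer of mass $m\le c_\eps\delta^{-5/2}$ satisfies
\[
X(U,V)\ge(1-\eps)(1-\delta)\frac{16\pi}{3}.
\]
\item[(2)] For every $m\ge C\delta^{-5/2}$ there is a $\sqrt\delta$-bilayer of mass $m$ with $X(U,V)\le-c\,\delta^2m$.
\item[(3)] Every $\eta_{1/2}$-bilayer satisfies $X(U,V)\ge-C\delta^2m$.
\end{enumerate}
\end{theorem}

The bound in (1) differs from \eqref{lipo} by $O(\eps+\delta)$. Thus, among weakly curved bilayers, the liposome asymptotics of \cite{DSX} remain optimal while $0<\zeta_0-\zeta\ll m^{-2/5}$, and they fail once $\zeta_0-\zeta\gg m^{-2/5}$. Part (2) also bounds the infimum of $E$ over all pairs. Parts (1) and (3) make no claim outside Definition \ref{def}.

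The exponent is produced by a geometric inequality that needs no smallness assumption.

\begin{theorem}\label{geo}
Every closed oriented surface $\Sigma$ immersed in $\R^3$ satisfies
\begin{equation}\label{genus}
\Big|\int_\Sigma K\Big|\le C\,\W\,\big(|\Sigma|\,\K\big)^{1/3},
\end{equation}
and consequently
\begin{equation}\label{twofifths}
\Big|\int_\Sigma K\Big|\le C\,|\Sigma|^{2/5}(\W+\K).
\end{equation}
None of the exponents $1$, $1/3$ in \eqref{genus} and $2/5$ in \eqref{twofifths} can be lowered with the others fixed, even for embedded surfaces.
\end{theorem}

For the fourth-order Helfrich energy this gives the same law with no restriction on the curvature.

\begin{corollary}\label{helf}
Let $0<\delta\le1$, and consider $\int_\Sigma(H^2+\delta K+K^2)$ on closed oriented immersed surfaces of area $m\ge1$. If $m\le c\,\delta^{-5/2}$, the round sphere is the unique minimizer. If $m\ge C\delta^{-5/2}$, it is not a minimizer.
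\end{corollary}

\begin{remark}
The obvious arguments miss the exponent from both sides. Completing the square in $K$ gives a positive energy only for $m\lesssim\delta^{-2}$. Cutting $M^3$ cells of size $\delta^{-1/2}$ out of a TPMS and capping the openings gains about $\delta M^3$ and costs about $M^2$, which requires $m\gtrsim\delta^{-4}$. Our surfaces carry about $M^3$ handles at a cost of order $M$.
\end{remark}

Section \ref{sec2} proves the two inequalities, and Section \ref{sec3} constructs the surfaces that saturate them. Section \ref{sec4} compares $X$ with curvature integrals. Section \ref{sec5} derives the scaling laws. The calculations for a family of minimal surfaces are in Appendix \ref{app}.

\section{A genus inequality for closed surfaces}\label{sec2}

We first bound the oscillation of the tangent plane at a given scale, and then bound the genus by this oscillation. We repeatedly use the first variation formula
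\begin{equation}\label{fv}
\int_\Sigma\Div_\Sigma Z=\int_\Sigma H\,Z\cdot\nu .
\end{equation}
Areas are counted with multiplicity.

\subsection{Oscillation of the tangent plane}

\begin{lemma}\label{pot}
Let $p(x)=\int_\Sigma|x-y|^{-1}dy$. Then $p\le\int_\Sigma|H|$ on $\R^3$, and for $x\notin\Sigma$,
\[
|\nabla p(x)|\le\int_\Sigma\frac{|H(y)|}{|x-y|}\,dy+\frac54\W .
\]
\end{lemma}

\begin{proof}
Fix $x\notin\Sigma$ and a unit vector $e$. Put $\varrho=|y-x|$ and $\omega=(y-x)/\varrho$. Differentiating in $y$ gives
\begin{gather*}
\Div_\Sigma\omega=\frac{1+(\omega\cdot\nu)^2}{\varrho},\qquad
\Div_\Sigma\frac\omega\varrho=\frac{2(\omega\cdot\nu)^2}{\varrho^2},\\
\Div_\Sigma\frac{e+(e\cdot\omega)\omega}{\varrho}=\frac{(e\cdot\omega)\big(3(\omega\cdot\nu)^2-1\big)}{\varrho^2}.
\end{gather*}
Apply \eqref{fv} to each field. The first gives the bound on $p$, which extends to $\Sigma$ by Fatou's lemma. The second and the Cauchy--Schwarz inequality give $\int(\omega\cdot\nu)^2\varrho^{-2}\le\W/4$, and hence $\int|H||\omega\cdot\nu|\varrho^{-1}\le\W/2$. Since $e\cdot\nabla p=\int(e\cdot\omega)\varrho^{-2}$, the third gives $|e\cdot\nabla p|\le\frac34\W+\frac12\W+\int|H|/\varrho$.
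\end{proof}

The next proof uses the quadratic form $\frac12(\tr T)^2-|T|^2$. Its sign on divergence-free matrix fields is Tartar's observation \cite{Tar}; see \cite{Ser} for related estimates.

\begin{proposition}\label{tilt}
For $r>0$ let $\Gamma_r(x)=e^{-|x|/r}/(8\pi r^3)$. Then
\[
\int_\Sigma\int_\Sigma|\nu(x)\times\nu(y)|^2\,\Gamma_r(x-y)\,dx\,dy\le\W\int_\Sigma|H| .
\]
\end{proposition}

\begin{proof}
Let $P=I-\nu\otimes\nu$ and $T(\xi)=\int_\Sigma P(x)e^{-i\xi\cdot x}dx$. We have
\[
|\nu(x)\times\nu(y)|^2=\tfrac12\tr P(x)\tr P(y)-P(x):P(y),\qquad \hat\Gamma_r(\xi)=(1+r^2|\xi|^2)^{-2}>0 .
\]
The double integral therefore equals $(2\pi)^{-3}\int\hat\Gamma_r\,(\frac12|\tr T|^2-|T|^2)\,d\xi$.

Put $q=T\xi\cdot\xi/|\xi|^2$. The block of $T$ on $\xi^\perp$ has trace $\tr T-q$, so $|T|^2\ge\frac12|\tr T-q|^2$. Hence
\[
\tfrac12|\tr T|^2-|T|^2\le\operatorname{Re}(\bar q\tr T).
\]
Formula \eqref{fv} with $Z=\xi e^{-i\xi\cdot x}$ gives $q=i|\xi|^{-2}\int_\Sigma H(\nu\cdot\xi)e^{-i\xi\cdot x}dx$. Also $\tr T=|\xi|^2\hat p/(2\pi)$. So the double integral is at most
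\[
-\frac1{2\pi}\int_\Sigma H\,\nu\cdot(\Gamma_r*\nabla p)
\le\frac1{2\pi}\Big(\int_\Sigma\int_\Sigma\frac{|H(x)||H(y)|}{|x-y|}+\frac54\W\int_\Sigma|H|\Big).
\]
Here we used Lemma \ref{pot} and Newton's inequality $\Gamma_r*|\cdot|^{-1}\le|\cdot|^{-1}$. The last double integral is at most $\int_\Sigma H^2p\le\W\int_\Sigma|H|$, and $9/(8\pi)<1$.
\end{proof}

\subsection{From oscillation to genus}

\begin{proof}[Proof of \eqref{genus} and \eqref{twofifths}]
Fix $r>0$. For $x,y\in\Sigma$ define
\[
\theta(x)=\int_\Sigma e^{-|x-y|/r}dy,\qquad \chi(x,y)=\frac{e^{-|x-y|/r}}{\theta(x)},\qquad
o(x)=\int_\Sigma\chi(x,y)|\nu(x)\times\nu(y)|^2dy .
\]
Then $\int\chi\,dy=1$, $|\nabla_x\chi|\le2\chi/r$ and $0\le o\le1$. Put $\Theta=r^{-2}\int_\Sigma o$.

\step1 We show that $|\int K|\lesssim\W+r^2\K+\Theta$. On the unit sphere, let $z=\nu\cdot e$ and let $\vartheta$ be the longitude about a unit vector $e$. The $1$-form $\frac12z(z^2-1)\,d\vartheta$ is smooth and has norm at most $\frac12|\nu\times e|$. Up to sign, its differential is $1-\frac32|\nu\times e|^2$ times the area form. Pulling back by the Gauss map and using Stokes' theorem, we get
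\[
\Big|\int_\Sigma\chi K\big(1-\tfrac32|\nu\times e|^2\big)dx\Big|\le\frac1r\int_\Sigma\chi\,|\nu\times e|\,|A|\,dx .
\]
Take $e=\nu(y)$ and integrate in $y$. Since $\int|A|^2=\W-2\int K$,
\[
\Big|\int K\Big|\le\frac32\int|K|o+\frac1r\int|A|\sqrt o
\le\frac32(r^2\K\,\Theta)^{1/2}+\Big(\W+2\Big|\int K\Big|\Big)^{1/2}\Theta^{1/2}.
\]
Young's inequality gives the claim.

\step2 We bound $\Theta$. Simon's monotonicity inequality \cite[Section 1]{Sim} states that
\[
1\lesssim r^{-2}|\Sigma\cap B(x,r)|+\int_{\Sigma\cap B(x,r)}H^2\qquad(x\in\Sigma).
\]
Let $\Sigma_0=\{\theta<cr^2\}$ with $c$ small. For $x\in\Sigma_0$ we have $|\Sigma\cap B(x,2r)|\le e^2cr^2$, and therefore $\int_{\Sigma\cap B(x,r)}H^2\gtrsim1$. A maximal $2r$-separated subset of $\Sigma_0$ thus has $O(\W)$ points, so $|\Sigma_0|\lesssim r^2\W$. Off $\Sigma_0$ we have $\chi\lesssim r\Gamma_r$. Proposition \ref{tilt} yields
\[
\Theta\lesssim\W+r^{-1}\W\int|H|\le\W+r^{-1}\W^{3/2}|\Sigma|^{1/2}.
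\]

\step3 Choose $r^3=\W^{3/2}|\Sigma|^{1/2}/\K$. Since $|\Sigma|\K\ge16\pi^2$, this gives \eqref{genus}. We also have $|\int K|\le(|\Sigma|\K)^{1/2}$. The geometric mean of these two bounds, with weights $3/5$ and $2/5$, is $|\int K|\lesssim\W^{3/5}\K^{2/5}|\Sigma|^{2/5}$. This implies \eqref{twofifths}.
\end{proof}

\section{Surfaces of large genus and small Willmore energy}\label{sec3}

The following proposition proves the sharpness statement in Theorem \ref{geo}.

\begin{proposition}\label{sponge}
For every large integer $M$ there is a closed embedded surface $S_M$ with $|A|\lesssim1$, whose normal segments of a fixed length are pairwise disjoint, and such that
\[
|S_M|\asymp M^3,\qquad-\int_{S_M}K\asymp M^3,\qquad\W(S_M)\lesssim M .
\]
\end{proposition}

We rotate an $M\times M$ grid about an axis and replace each circle of intersection by a ring of about $M$ handles. Desingularization by Scherk towers goes back to Traizet \cite{Tra} and Kapouleas \cite{Kap}. Here most towers are a bounded distance apart, so truncating them would cost a fixed amount per handle. We use cells of exact TPMS instead, and let them degenerate slowly to Scherk towers toward the edge of the grid. The cells are described in the next lemma, which is proved in Appendix \ref{app}.

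\begin{lemma}\label{cells}
There are constants $R$ and $d_0\ge4R+20$ with the following property. For each $d\in[d_0,\infty)^2$ there is a minimal surface $T_d$, properly embedded in the column $\{|x_1|<d_1/2+5,\ |x_2|<d_2/2+5\}$ and $2\pi$-periodic in $x_3$, such that:
\begin{enumerate}
\item[(1)] Uniformly in $d$, its curvature is bounded and its normal segments of a fixed length are disjoint. Each period has area $\asymp d_1+d_2$, and has $-\int K\gtrsim1$ in the core $\{|x_1|,|x_2|\le R\}$. Outside the core, $T_d$ consists of four wings, which are graphs of $C^2$ norm at most $1/10$ over the planes $x_2=0$ and $x_1=0$.
\item[(2)] For $|x_1\mp d_1/2|<5$ the wings are given by
\[
x_2=\pm s_1\Psi(x_1\mp d_1/2,\,x_3,\,s_1,s_2),
\]
and likewise with the indices $1,2$ exchanged. Here $s=(s_1,s_2)$ is a Lipschitz function of $(e^{-d_1/2},e^{-d_2/2})$ with $0<s_i\lesssim e^{-d_i/2}$. The function $\Psi$ is smooth with bounded derivatives, is even in its first argument, and changes sign when $x_3$ increases by $\pi$.
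\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{sponge}]
\step1 We define the grid. Fix an integer $\Lambda\ge2d_0$ and put $L=4(\Lambda+8)M$. For $0\le i\le M$ let
\[
\mu_i=\max\{1,\min\{i,M-i\}\},\qquad \Delta_i=\Lambda+4\log(M/\mu_i).
\]
Set $t_1=0$ and $t_{i+1}=t_i+\Delta_i$. Comparison with integrals of powers of the logarithm gives
\begin{equation}\label{gaps}
t_M\le L/4,\qquad \sum_i\Delta_i^3\lesssim M .
\end{equation}
Also $|\Delta_{i+1}-\Delta_i|\le\min\{3,C/\mu_i\}$. In cylindrical coordinates $(r,\theta,z)$, the grid lines are $r=r_i:=L+t_i$ and $z=t_j$, for $1\le i,j\le M$.

\step2 We place a cell at each crossing. Put $\sigma_i=r_i/L\in[1,5/4]$. Near the crossing $(i,j)$ use the coordinates
\[
x_1=(r-r_i)/\sigma_i,\qquad x_2=(z-t_j)/\sigma_i,\qquad x_3=L\theta+(i+j)\pi,
\]
and insert $L$ periods of $T_d$ with $d=(\Delta_i,\Delta_j)/\sigma_i$. In these coordinates the Euclidean metric is
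\[
\sigma_i^2\big(dx_1^2+dx_2^2+(1+x_1/L)^2dx_3^2\big).
\]
On the column it is within $O(\Delta_i/M)$ in $C^1$ of a constant multiple of the standard metric. The inserted piece therefore has $|H|\lesssim\Delta_i/M$.

\step3 We join neighboring cells. We have $e^{-d_1/2}=e^{-\Lambda/(2\sigma_i)}(\mu_i/M)^{2/\sigma_i}$, and similarly for $d_2$. Hence $s$ is a Lipschitz function of $(\mu_i/M,\mu_j/M,\sigma_i)$, with $s_1\lesssim\mu_i/M$ and $s_2\lesssim\mu_j/M$.

Consider the crossings $(i,j)$ and $(i+1,j)$, and mark the parameters of the second by primes. Let $r_*=r_i+\Delta_i/2$. For $|r-r_*|\le1$, the two facing wings are the graphs
\[
z-t_j=\sigma s_1\Psi\Big(\frac{r-r_*}\sigma,x_3,s\Big),\qquad
z-t_j=\sigma's_1'\Psi\Big(\frac{r-r_*+(\Delta_{i+1}-\Delta_i)/2}{\sigma'},x_3,s'\Big),
\]
where $x_3$ is the coordinate of the first cell. We have
\[
|\sigma-\sigma'|+|s-s'|+s_1|\Delta_{i+1}-\Delta_i|\lesssim\Delta_i/M .
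\]
So the graphs differ by $O(\Delta_i/M)$ in $C^2$. Interpolating between them with a fixed cutoff in $r-r_*$ preserves the bound $|H|\lesssim\Delta_i/M$. The crossings $(i,j)$ and $(i,j+1)$ are joined in the same way, with $\sigma'=\sigma$.

At the edge of the grid we have $\mu_1=\mu_M=1$. The outward wings are then $O(1/M)$ in $C^2$ on the zones of Lemma \ref{cells}(2), and we interpolate them to zero there.

The part of the surface belonging to $(i,j)$ has area $\asymp M(\Delta_i+\Delta_j)$. By \eqref{gaps}, the total area so far is $\asymp M^3$, and
\[
\int H^2\lesssim\frac1M\sum_{i,j}(\Delta_i+\Delta_j)^3\lesssim M .
\]

\step4 We close the surface. Extend the vertical lines up to $z=t_M+L/4$ and the horizontal lines out to $r=r_M+L/4$. Join their ends in pairs by concentric three-quarter circles about $(r_M+L/4,\,t_M+L/4)$. Do the same at the opposite corner, about $(r_1-L/4,\,-L/4)$. After smoothing the junctions, these $2M$ arcs are uniformly separated, lie in $r\ge L/5$, and have length $O(M)$ and curvature $O(1/M)$. Each generates a surface of revolution with area $O(M^2)$ and $\int H^2\lesssim1$.

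The resulting surface $S_M$ is closed and embedded, and inherits the uniform bounds of Lemma \ref{cells}(1). Its $M^2L$ core periods each contribute at most $-c$ to $\int K$. Elsewhere we use $K\le H^2/4$. Hence $\int K\le-cM^3+CM$. The bound $|\int K|\lesssim M^3$ follows from $|A|\lesssim1$.
\end{proof}

\section{Energy of weakly curved bilayers}\label{sec4}

Throughout this section $1/2\le\zeta\le1$. Let $t$ be the signed distance from $\partial U$, negative in $U$. Let $\rho=1$ for $t<0$ and $\rho=-1/\zeta$ for $t>0$. The potential of the optimal flat bilayer is
\[
f(t)=\frac{1+\zeta-(t+1)^2}2\quad(t\le0),\qquad f(t)=\frac{(\zeta-t)_+^2}{2\zeta}\quad(t\ge0).
\]
For $t<\zeta$ it satisfies $-f''=\rho$ and
\begin{equation}\label{lag}
\gamma\big(\rho f-\tfrac12f'^2\big)-\tfrac32\mathbf 1_{t<0}=-\gamma f'^2 .
\end{equation}
Direct integration gives
\begin{equation}\label{mom}
\gamma\int_{-1}^\zeta f'^2\,(1,\,t,\,t^2)\,dt=\Big(1,\ \frac{\zeta-1}4,\ \frac{1-\zeta+\zeta^2}{10}\Big),
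\qquad \frac{1-\zeta}2-\frac{1-\zeta+\zeta^2}{10}=\frac\delta2 .
\end{equation}

\subsection{Upper bound}

\begin{proposition}\label{upper}
Let $S$ be as in Definition \ref{def}, with $\eta$ below a small absolute constant, and let $\tau\equiv1$. Then $|U|=2|S|+\frac23\int_SK$, and $V$ can be chosen so that
\[
X(U,V)\le\delta\int_SK+C\big(\W(S)+\K(S)\big).
\]
\end{proposition}

\begin{proof}
On the ray $y+zn_S(y)$, $z>0$, the volume element is $J=1+Hz+Kz^2$. Let $V$ occupy $1<z<z_1$, where $\int_1^{z_1}J=\zeta\int_0^1J$, and put $Q(z)=\int_0^z\rho J$. On the opposite ray do the same with $-H$ and $-n_S$. Since $Q$ vanishes at $0$ and $z_1$, the field $\pm(Q/J)n_S$, extended by zero, has divergence $\mathbf 1_U-\mathbf 1_V/\zeta$. Half of its squared $L^2$ norm bounds $N$ from above. Thus $X\le\int_S(\mathcal E(H,K)+\mathcal E(-H,K))$, where
\[
\mathcal E(H,K)=J(1)+\frac\gamma2\int_0^{z_1}\frac{Q^2}J-\frac32\int_0^1J .
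\]
This function is smooth near the origin. At the origin, $Q=-f'(z-1)$ and $\mathcal E=0$. Differentiating in $K$, integrating by parts once, and using \eqref{lag} and \eqref{mom}, we find
\[
\partial_K\mathcal E(0,0)=1-\gamma\int_{-1}^\zeta f'^2(t+1)^2dt=\frac\delta2 .
\]
The terms linear in $H$ cancel between the two sides, and Taylor's formula finishes the proof.
\end{proof}

\subsection{Lower bound}

The energy controls the curvatures of $\partial U$ only in a weak norm. We therefore state the lower bound in terms of an equipotential surface.

\begin{proposition}\label{lower}
For each $\eps\in(0,1/2]$ there is $\eta_\eps>0$ such that every $\eta_\eps$-bilayer contains a closed surface $\Sigma'\subset U$ with $|\Sigma'|\lesssim m$ and
\[
X(U,V)\ge(1-\eps)(1-\delta)\frac{16\pi}3+\frac\delta2\int_{\Sigma'}K+c\,\eps\big(\W(\Sigma')+\K(\Sigma')\big).
\]
\end{proposition}

In the proof, $\kappa>0$ is a small parameter and $\eta$ is small in terms of $\kappa$. Implied constants depend on neither.

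\subsubsection{Coordinates and a trial potential}

Put $w=\tau-1$, $a=(1-|\nabla\tau|^2)^{1/2}$ and $\nu_\pm=-\nabla\tau\pm an_S$. The surface $\Sigma=\partial U$ consists of the two sheets $y+\tau\nu_\pm$, with outer normals $\nu_\pm$ and curvature $O(\eta)$. On each side of $S$, the map $(y,z)\mapsto y+z\nu_\pm(y)$ is $O(\eta)$-close in $C^1$ to the normal coordinates of $S$. Hence $x+t\nu(x)$, with $x\in\Sigma$ and $-\tau<t<2$, gives coordinates off $S$. The volume element is $J=1+tH+t^2K$. From now on $H$ and $K$ refer to $\Sigma$.

We identify both sheets with $S$, and call a function on $\Sigma$ even or odd according to its behavior when they are exchanged. Even and odd functions are orthogonal in $L^2(\Sigma)$ up to a relative error $O(\eta)$. We write $\|\cdot\|$ for $L^2$ norms.

The first lemma expresses a cancellation between the two sheets. A related cancellation is used in \cite[Lemma 5.7]{R2}.

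\begin{lemma}
For every even $v\in H^1(\Sigma)$,
\begin{equation}\label{pair}
\int_\Sigma v(H-2\tau K)=2\int_S(a\nabla v+2v\nabla a)\cdot\nabla\tau,\qquad\text{where }|\nabla a|\lesssim\eta|\nabla\tau| .
\end{equation}
\end{lemma}

\begin{proof}
Write $[\cdot,\cdot,\cdot]$ for the determinant, with $1$-forms multiplied by the wedge product. Since $y=x-\tau\nu$, we have $(H-2\tau K)\,dA_\Sigma=[\nu,dy,d\nu]$. The two sheets induce opposite orientations on $S$. With $b=-\nabla\tau$,
\begin{align*}
[\nu_+,dy,d\nu_+]-[\nu_-,dy,d\nu_-]&=2[an_S,dy,db]+2[b,dy,d(an_S)]\\
&=2(a\Div_Sb-b\cdot\nabla a)\,dA_S .
\end{align*}
Multiply by $v$ and integrate by parts.
\end{proof}

For every compactly supported $\varphi\in H^1(\R^3)$ with $\varphi\ge0$, and every $V$,
\[
N(U,V)\ge\int\Big(\big(\mathbf 1_U-\mathbf 1_V/\zeta\big)\varphi-\tfrac12|\nabla\varphi|^2\Big)\ge\mathcal J(\varphi):=\int\big(\rho\varphi-\tfrac12|\nabla\varphi|^2\big).
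\]
As in the method of interior parallels of Makai and P\'olya, we start from $f(t)$, and then we correct it. Let $D=\{t<\zeta-\kappa\}$. Choose $u\in H^1_0(D)$ so that $\varphi=f(t)+u$ solves $-\Delta\varphi=\rho$ in $D$, and set
\[
\langle u,\psi\rangle=\int\nabla u\cdot\nabla\psi,\qquad Y=\tfrac12\langle u,u\rangle .
\]
Then $\mathcal J(\varphi)=\mathcal J(f(t))+Y$. Integrating by parts along rays, and using $f'(-\tau)=w$, gives
\begin{equation}\label{res}
\langle u,\psi\rangle=\int_\Sigma\Big(w\,(\psi J)|_{t=-\tau}+\int_{-\tau}^\zeta f'\psi\,(H+2tK)\,dt\Big),\qquad\psi\in H^1_0(D).
\end{equation}
The same computation for $q=16-(t+3)^2$ shows that $\langle q,\psi\rangle\ge\int_\Sigma(\psi|_{t=-\tau}+\int\psi\,dt)$ when $\psi\ge0$. Since $q\ge0$ in $D$, the maximum principle gives $|u|\lesssim\eta$. As $f\ge\kappa^2/2$ in $D$, we have $\varphi\ge0$.

By \eqref{lag}, it follows that $X\ge\int_\Sigma(1-\gamma\int_{-\tau}^\zeta f'^2J\,dt)+\gamma Y$. Replacing the limit $-\tau$ by $-1$ changes the inner integral by $O(|w|^3)$. Now \eqref{mom}, and \eqref{pair} with $v=1$, give
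\begin{equation}\label{base}
X\ge\frac\delta2\int_\Sigma K+\frac{1-\zeta}2\int_\Sigma wK+\gamma Y-C\eta\|w\|_{H^1}^2 .
\end{equation}

We need two cases of \eqref{res}. If $B$ is Lipschitz and supported in $[-1+\kappa,\zeta-\kappa]$, then for all $v\in H^1(\Sigma)$,
\begin{equation}\label{testB}
\langle u,vB\rangle=\Big(\int f'B\Big)\int_\Sigma vH+\Big(2\int tf'B\Big)\int_\Sigma vK .
\end{equation}
If $B_0=\max\{-t,0\}$ and $v$ is even, then $vB_0\in H_0^1(D)$ and
\begin{equation}\label{test0}
\langle u,vB_0\rangle=\int_\Sigma v\Big(w-\frac H6+\frac K6\Big)+O(\eta\|v\|\|w\|).
\end{equation}

\begin{lemma}\label{thick}
We have $\|w\|_{H^1}\lesssim\sqrt Y$.
\end{lemma}

\begin{proof}
Use \eqref{testB} with two fixed profiles supported in $[-3/4,-1/4]$ whose coefficient pairs are linearly independent. This gives $|\int vH|+|\int vK|\lesssim\sqrt Y\|v\|_{H^1}$. Taking $v=w$ in \eqref{test0} then gives $\|w\|^2\lesssim\sqrt Y\|w\|_{H^1}$. Taking $v=w$ in \eqref{pair} gives the same bound for $\|\nabla w\|^2$.
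\end{proof}

\subsubsection{Curvature of the equipotential surfaces}

Let $D_1=\{-4/5\le t\le-1/5\}$. On a ball of radius $1/20$ centered in $D_1$, the function $t$ is $O(\eta)$-close in $C^2$ to an affine function $t_0$ with unit gradient. There $\varphi-f(t_0)$ is harmonic and $O(\eta)$. Hence $|\nabla u|+|D^2u|\lesssim\eta$ in $D_1$. In $D_1$ put
\[
p=|\nabla\varphi|=t+1+O(\eta),\qquad n=-\nabla\varphi/p .
\]
Then $|n-\nu|\lesssim|\nabla u|$ and $|Dn|\lesssim\eta$. Let $A'$, $H'$ and $K'$ be the curvatures of the level sets of $\varphi$. We define
\[
\Sigma'=D_1\cap\{\varphi=f(-1/2)\}.
\]
Each ray meets $\Sigma'$ once, at $t=-1/2+O(\eta)$. This defines a diffeomorphism $\Phi:\Sigma\to\Sigma'$ which changes lengths by a factor $1+O(\eta)$. In particular $|\Sigma'|\lesssim m$ and $\int_{\Sigma'}K'=\int_\Sigma K$.

\begin{lemma}\label{level}
There is a function $G$ on $\Sigma$ with $\|G\|^2\lesssim Y$ such that, on each segment $-3/4\le t\le-1/4$,
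\[
|(D^2\varphi+I)n|+|H'|+|\nabla H'|+|A'|^2+|n-\nu|\lesssim G .
\]
Consequently
\begin{equation}\label{coer}
16\pi\le\int_{\Sigma'}\big(H'^2+|A'|^4+|\nabla A'|^2\big)\lesssim Y .
\end{equation}
\end{lemma}

\begin{proof}
Consider the classical $P$-function $\Pi=|\nabla\varphi|^2+2\varphi-(1+\zeta)$. It vanishes when $\varphi$ is replaced by $f(t)$, so $|\Pi|\lesssim|u|+|\nabla u|$ in $D_1$. The Poincar\'e inequality along rays gives $\int_{D_1}\Pi^2\lesssim Y$. Since $\Delta\varphi=-1$,
\[
\nabla\Pi=-2p(D^2\varphi+I)n,\qquad\Delta\Pi=2|D^2\varphi|^2-2,\qquad\Delta^2\Pi=4|D^3\varphi|^2 .
\]

Let $B\subset D_1$ be a ball of radius $1/20$. Testing the last identity with a cutoff gives $\int_{\frac34B}|D^3\varphi|^2\lesssim\|\Pi\|_{L^2(B)}$. As $D^3\varphi$ is harmonic, $\sup_{\frac12B}|\Delta^2\Pi|\lesssim\|\Pi\|_{L^2(B)}$. Interior estimates for $\Delta^2$ then bound $|\nabla\Pi|+|D^2\Pi|$ at the center of $B$ by $C\|\Pi\|_{L^2(B)}$. Define
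\[
G=\sup_{-3/4\le t\le-1/4}\big(|\nabla\Pi|+|D^2\Pi|\big)+\int_{-3/4}^{-1/4}|\nabla u|\,dt .
\]
Because the rays are disjoint, $\Sigma$ has bounded area in every unit ball. Fubini's theorem gives $\|G\|^2\lesssim Y$.

The equation $\Div(pn)=1$ gives
\begin{equation}\label{pH}
pH'=n\cdot(D^2\varphi+I)n=-\frac{n\cdot\nabla\Pi}{2p}.
\end{equation}
This and the formula for $\nabla\Pi$ bound the first three terms. The fourth is bounded using $p^2|A'|^2+(1-pH')^2\le|D^2\varphi|^2=1+\frac12\Delta\Pi$. For the fifth, note that $-p(Dn)n$ is the part of $(D^2\varphi+I)n$ orthogonal to $n$. Thus $|\partial_tn|\lesssim G+|\nabla u|$, and we integrate along the ray.

Finally, \eqref{coer} follows from the integrated Simons identity $\int|\nabla A'|^2=\int(|\nabla H'|^2+|A'|^4-H'\tr A'^3)$.
\end{proof}

\subsubsection{Two test functions}

The first test function handles the term $\int wK$ in \eqref{base}. The second recovers the bending energy of a sphere.

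\begin{lemma}\label{even}
For every odd $v\in H^1(\Sigma)$ we have $|\int vK|\lesssim\eta\sqrt Y\|\nabla v\|$. Moreover, there is an even $k$ with $\|k\|\lesssim\sqrt Y$, $\|\nabla k\|\lesssim\eta\sqrt Y$ and
\[
\langle u,kB_0\rangle=\int_\Sigma wK-\tfrac16\|k\|^2+O(\eta Y).
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the area form of the unit sphere. Suppose that two unit vector fields on a closed surface satisfy $|n_1-n_0|+|dn_0|+|dn_1|\lesssim\eta$. The normalized linear homotopy between them writes $n_1^*\Omega-n_0^*\Omega$ as the differential of a $1$-form of size $O(\eta|n_1-n_0|)$. Hence
\begin{equation}\label{homot}
\Big|\int v\,(n_1^*\Omega-n_0^*\Omega)\Big|\lesssim\eta\|\nabla v\|\|n_1-n_0\| .
\end{equation}
Apply this on $S$ to $\nu_+$ and $-\nu_-$, which differ by $-2\nabla\tau$. With Lemma \ref{thick}, this gives the first claim.

Let $k$ be the even part of $K'\circ\Phi$. Its stated bounds follow from \eqref{coer} and $|A'|\lesssim\eta$, and also $|k|\lesssim\eta^2$. Applying \eqref{homot} on $\Sigma$ to $\nu$ and $n\circ\Phi$ gives $|\int v(K-K'\circ\Phi)|\lesssim\eta\sqrt Y\|v\|_{H^1}$. For even $v$ we may replace $K'\circ\Phi$ by $k$. Taking $v=w$ and $v=k$, we get
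\[
\int kw=\int wK+O(\eta Y),\qquad\int kK=\|k\|^2+O(\eta Y).
\]
By \eqref{pair}, $\int kH=2\int kK+O(\eta Y)$. Insert these three relations into \eqref{test0}.
\end{proof}

\begin{lemma}\label{odd}
There is an odd $v$ with $\|v\|^2\lesssim Y$, $\|\nabla v\|^2\lesssim\kappa^3Y$ and
\[
\int_\Sigma vH\ge2\|v\|^2+4\pi-C\kappa Y .
\]
\end{lemma}

\begin{proof}
\step1 We prove the inequality with $H'\circ\Phi$ in place of $H$, using a regularized form of the vector field in \cite{Sim}. Place the origin on $S$ and put
\[
\ell=\kappa^{-3},\qquad g(x)=(|x|^2+\ell^2)^{-1},\qquad\xi=g\,x\cdot n\quad\text{on }\Sigma' .
\]
Formula \eqref{fv} with $Z=gx$ reads
\[
\int_{\Sigma'}H'\xi=2\|\xi\|^2+2\ell^2\|g\|^2 .
\]
With \eqref{coer}, this gives $\|\xi\|+\ell\|g\|\lesssim\sqrt Y$. Since $|\nabla\xi|\lesssim g+|A'|\sqrt g$, we obtain $\|\nabla\xi\|^2\lesssim Y/\ell$.

As $\eta\to0$, the two sheets of $\Sigma'$ over any fixed geodesic disk of $S$ about the origin approach parallel flat disks at distance $1/2$ from the origin. A full plane at that distance contributes $2\pi\ell^2/(\ell^2+1/4)$ to $2\ell^2\|g\|^2$. Hence $2\ell^2\|g\|^2\ge4\pi-\kappa$ for small $\eta$.

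Let $v$ be the odd part of $\xi\circ\Phi$. Paired points of $\Sigma'$ are a bounded distance apart, and their normals sum to $O(|\nabla\tau|+G_++G_-)$, where $G_\pm$ are the values of $G$ on the two sheets. Since $|Z|\le1/\ell$ and $|DZ|\lesssim g$, the even part of $\xi\circ\Phi$ has norm $O(\sqrt Y/\ell)$. Using $Y\gtrsim1$, we conclude that
\[
\int_\Sigma v\,H'\circ\Phi\ge2\|v\|^2+4\pi-C\kappa Y .
\]

\step2 We pass to $H$. Let $B\ge0$ be smooth, symmetric about $-1/2$ and supported in $|t+1/2|\le\kappa$, with $\int B=1$ and $B\lesssim1/\kappa$. By \eqref{testB} and Lemma \ref{even},
\[
\langle u,vB\rangle=-\tfrac12\int vH+O(\eta Y).
\]
We now evaluate the left side directly. The tangential derivatives contribute $O(\sqrt Y\|\nabla v\|\|B\|)=O(\kappa Y)$. In the normal part, replacing $J$ by $1$ costs at most $C_\kappa\eta Y\le\kappa Y$. Therefore
\[
\langle u,vB\rangle=-\int_\Sigma v\int B\,\partial_t^2u\,dt+O(\kappa Y).
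\]
On the support of $B$, Lemma \ref{level} and \eqref{pH} give
\[
\partial_t^2u=\nu\cdot(D^2\varphi+I)\nu=pH'+O(\eta G)=\tfrac12H'\circ\Phi+O(\kappa G).
\]
Thus $\int vH=\int v\,H'\circ\Phi+O(\kappa Y)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
On the interval $(-1+\kappa,\zeta-\kappa)$, let $\bar f$ be the mean of $f$ and let $\alpha=\|f-\bar f\|$. Define $B_1$ by $B_1'=-(f-\bar f)/\alpha$ on this interval and $B_1=0$ outside it. Then $\int B_1'^2=1$ and $\int f'B_1=\alpha$. Direct integration gives
\[
\alpha^2=\frac{(1+\zeta)(1+4\zeta+\zeta^2)}{45}+O(\kappa)=\frac{1-\delta}{3\gamma}+O(\kappa).
\]
For $0\le\lambda\le1/3$ let $\psi=4\alpha\,vB_1-\lambda\,kB_0$, with $k$ and $v$ from Lemmas \ref{even} and \ref{odd}. These lemmas, \eqref{testB}, and the opposite parities of $k$ and $v$ give
\begin{align*}
\langle u,\psi\rangle&\ge8\alpha^2\|v\|^2+16\pi\alpha^2-\lambda\int wK+\frac\lambda6\|k\|^2-C\kappa Y,\\
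\tfrac12\langle\psi,\psi\rangle&\le8\alpha^2\|v\|^2+\frac{\lambda^2}2\|k\|^2+C\kappa Y .
\end{align*}
Since $Y\ge\langle u,\psi\rangle-\frac12\langle\psi,\psi\rangle$ and $Y\gtrsim1$, we obtain
\[
Y+\lambda\int wK\ge\frac{16\pi(1-\delta)}{3\gamma}-C\kappa Y .
\]
Take $\lambda=(1-\zeta^2)/(6(1-\eps))\le1/3$, so that $(1-\eps)\gamma\lambda=(1-\zeta)/2$. Multiply by $(1-\eps)\gamma$ and insert the result into \eqref{base}. By Lemma \ref{thick},
\[
X\ge(1-\eps)(1-\delta)\frac{16\pi}3+\frac\delta2\int_{\Sigma'}K'+(\eps\gamma-C\kappa)Y .
\]
Choose $\kappa$ to be a small multiple of $\eps$, and apply \eqref{coer}.
\end{proof}

\section{The scaling laws}\label{sec5}

\begin{proof}[Proof of Theorem \ref{main}]
\step1 We prove (1) and (3). Apply \eqref{twofifths} to the surface $\Sigma'$ of Proposition \ref{lower}. This gives
\[
X\ge(1-\eps)(1-\delta)\frac{16\pi}3+\big(c\,\eps-C\delta m^{2/5}\big)\big(\W(\Sigma')+\K(\Sigma')\big),
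\]
which proves (1). For (3), take $\eps=1/2$ in Proposition \ref{lower} and use $\frac\delta2K+cK^2\ge-C\delta^2$.

\step2 We prove (2). Apply Proposition \ref{upper} to the dilated surface $\ell S_M$, with $\ell$ and $M$ large. The mass is continuous in $\ell$ and is $\asymp\ell^2M^3$, while
\begin{equation}\label{compete}
X\le-c\,\delta M^3+CM+CM^3/\ell^2 .
\end{equation}
Hence there is an absolute constant $\Lambda_0$ such that, if $\ell^2\ge\Lambda_0/\delta$ and $M^2\ge\Lambda_0/\delta$, the pair is a $\sqrt\delta$-bilayer with $X\le-\frac c2\delta M^3$.

Given $m$, let $M=\lfloor c'(\delta m)^{1/3}\rfloor$. Choose $c'$ so small that the mass at $\ell^2=\Lambda_0/\delta$ is at most $m$. If $m\ge C\delta^{-5/2}$ with $C$ large, then $M^2\ge\Lambda_0/\delta$. Increase $\ell$ until the mass equals $m$. Since $M^3\gtrsim\delta m$, we get $X\le-c\,\delta^2m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{helf}]
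The round sphere has energy $16\pi+4\pi\delta+16\pi^2/m>0$. If $m\ge C\delta^{-5/2}$, the energy of $\ell S_M$ is bounded by the right side of \eqref{compete}. Choosing $\ell$ and $M$ as above makes it negative.

Now let $1\le m\le c\,\delta^{-5/2}$. A topological sphere has $\K\ge16\pi^2/m$ and $\W\ge16\pi$, with $\W=16\pi$ only if it is round. Every other closed surface has $\W\ge8\pi^2$. For a disconnected surface this follows from $\W\ge32\pi$, and for positive genus it is the theorem of Marques and Neves \cite{MN}. By \eqref{twofifths}, such a surface has energy at least $(1-C\delta m^{2/5})(8\pi^2+16\pi^2/m)$. Since $8\pi^2>16\pi$, this exceeds the energy of the round sphere when $c$ is small.
\end{proof}

\section{Discussion}

At the critical mass, our competitors have cells of size $\delta^{-1/2}$, diameter $\delta^{-1}$ and genus $\delta^{-3/2}$, up to constants. Their Willmore energy is of order $\delta^{-1/2}$, which is much smaller than the number $\delta^{-1}$ of cells near the boundary of the sponge. The saving comes from stretching the cells gradually toward that boundary.

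Two questions are left open. First, we have determined the exponent of the critical mass but not its prefactor, and we do not claim that minimizers have the toroidal shape of $S_M$. Second, the lower bounds for $E$ assume weak curvature and nearly optimal thickness. Removing these assumptions from Theorem \ref{main}(1) would in particular show that the flat bilayer is globally optimal at $\zeta=\zeta_0$, which is the endpoint of \cite[Conjecture 2.9]{DSX}.

\appendix
\section{Calculations for the periodic minimal surfaces}\label{app}

The surfaces below belong to the classical family of separable minimal surfaces studied by Weingarten and Fr\'echet; see \cite{Nit}. We verify the properties that we need.

\begin{proof}[Proof of Lemma \ref{cells}]
\step1 We define the surfaces. For small $s_1,s_2>0$ put $b_1=s_1^2$, $b_2=s_2^2$, $b_3=-b_1b_2$ and
\[
a_1=1-b_1+b_2,\qquad a_2=1+b_1-b_2,\qquad a_3=-1-b_1-b_2 .
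\]
Let $g_i$ solve $g_i''=a_ig_i-2b_ig_i^3$ with $g_i(0)=0$ and $g_i'(0)=1$. Then $g_i'^2=p_i(g_i^2)$, where $p_i(x)=1+a_ix-b_ix^2$.

Let $F=g_1(x_1)g_2(x_2)-g_3(x_3)$, $P=g_1^2$ and $Q=g_2^2$. On $\{F=0\}$, the expression $|\nabla F|^2\Delta F-D^2F(\nabla F,\nabla F)$ equals $2g_3$ times
\begin{multline*}
Qp_1(P)(1+b_1-b_2Q-b_1b_2PQ)+Pp_2(Q)(1+b_2-b_1P-b_1b_2PQ)\\
+p_3(PQ)(1-b_1P-b_2Q)-p_1(P)p_2(Q).
\end{multline*}
Expanding shows that this polynomial vanishes identically. So $\{F=0\}$ is minimal wherever it is regular.

Let $L_i$ be the first positive zero of $g_i$. Then $g_i(x+L_i)=-g_i(x)$, and $g_i$ increases on $[0,L_i/2]$ and is symmetric about $L_i/2$. Put $\lambda=L_3/\pi$, which is analytic in $b=(b_1,b_2)$ and equals $1$ at $b=0$. We set $d_i=L_i/\lambda$ and let $T_d$ be the part of $\{F(\lambda x)=0\}$ in the column.

\step2 We invert the map $s\mapsto d$. Factor $p_1(x)=(1+\alpha x)(1-\beta x)$, where $\alpha$ is analytic in $b$ and close to $1$, and $\beta=b_1/\alpha$. Then
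\[
L_1=\frac{2\mathbf K(k)}{\sqrt{\alpha+\beta}},\qquad k'^2=1-k^2=\frac\beta{\alpha+\beta},
\]
where $\mathbf K$ is the complete elliptic integral of the first kind. Classically, $\mathbf K(k)-\pi^{-1}\mathbf K(k')\log(1/k'^2)$ is analytic in $k'^2$ near $0$. When $b_1=0$ we have $\lambda=(1+b_2)^{-1/2}=(\alpha+\beta)^{-1/2}$. Therefore
\[
d_i=\big(1+b_i\,h_i(b)\big)\log(1/b_i)+\tilde h_i(b),\qquad i=1,2,
\]
with $h_i$ and $\tilde h_i$ analytic near $0$. Equivalently,
\[
e^{-d_i/2}=s_i\exp\big(s_i^2h_i\log|s_i|-\tilde h_i/2\big).
\]
The right side is a $C^1$ map of $s$ near $0$. It has an invertible differential at $0$ and preserves the sign of each coordinate. By the inverse function theorem, all sufficiently large $d_1,d_2$ are attained, and $s$ has the properties stated in (2).

\step3 We prove (1). As $s\to0$, the function $F(\lambda x)$ converges smoothly on bounded sets to $\sinh x_1\sinh x_2-\sin x_3$. The zero set of this limit is regular and is Scherk's singly periodic surface. This gives the assertions near the core.

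For $R\le|x_1|<d_1/2+5$ and $d_0$ large, monotonicity and symmetry give $|g_1(\lambda x_1)|\ge\frac12\sinh R$. The function $j=1/g_1$ satisfies
\[
j'^2=j^4+a_1j^2-b_1,\qquad j''=a_1j+2j^3,
\]
so it is small in $C^2$ there when $R$ is large. Within the column, $g_2(\lambda x_2)$ is small only near $x_2=0$. This part of $T_d$ is therefore the graph
\begin{equation}\label{wing}
\lambda x_2=g_2^{-1}\big(j(\lambda x_1)\,g_3(\lambda x_3)\big),
\end{equation}
where $g_2^{-1}$ is the local inverse at $0$, and the graph is small in $C^2$. The same holds with the indices exchanged.

\step4 We prove (2). The function $y=j(L_1/2+\cdot)/s_1$ solves
\[
y''=a_1y+2b_1y^3,\qquad y(0)=\alpha^{-1/2},\qquad y'(0)=0 .
\]
It is even, and on bounded intervals it depends smoothly on $s$ up to $s=0$. Substituting into \eqref{wing} gives the stated form of the wings. The signs follow because $g_1$ and $g_2^{-1}$ are odd and $g_3(x+L_3)=-g_3(x)$.
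\end{proof}

\end{document}
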